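# Set Complexity of Invariant Polyhedra for Linear Loops subject to Persistent Disturbances and Control Rate Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that design a feedback law together with a robust positively invariant (RPI) polyhedron need the number of facets in advance. This paper studies how large that number has to be. For a stable time-invariant closed loop with eigenvalues $\lambda_1,\dots,\lambda_n$, let $\kappa=\sum_i|1-\lambda_i|/(1-|\lambda_i|)$. We construct $O(\kappa^2/\varepsilon)$ facet normals per constrained variable such that every compact RPI set lies in an RPI polyhedron with these normals, while the peak of each constrained variable grows by a factor of at most $1+\varepsilon$. If the state, amplitude and rate constraints define a bounded set and are met with a margin, one family of normals describes both a nearly maximal admissible set and an ultimate bound that is nearly minimal in each constrained variable. The index $\kappa$ equals $n$ for poles in $[0,1)$, and is at most $n/\zeta$ for sampled poles with damping ratio at least $\zeta$. For such loops the count is quadratic in the order, whatever the sampling period, the separation of time scales and the conditioning. For one constrained variable, the order $\kappa^2/\varepsilon$ is optimal in the worst case. In contrast, some nilpotent two-vertex parameter-varying systems need $2^{\Omega(n^{1/3})}$ facets, even with arbitrary auxiliary states.

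## 1 Introduction

An invariant polyhedron certifies, through finitely many linear relations, that a disturbed loop respects its constraints for all time [2]. The cost of computing and using the certificate depends on its number of facets, called its *set complexity*. Too few facets may exclude a good controller, while too many make the design intractable.

In [1], Ernesto, Castelan and Lucia build on [3] to design incremental output feedback laws for linear parameter-varying (LPV) systems under state, amplitude and rate constraints. Their bilinear program seeks a large RPI polyhedron and a small ultimately bounded (UB) one with common normals. The set complexity is left to the designer, and the loss caused by this choice is not quantified.

For time-invariant loops, the maximal RPI set is obtained in [4, 5] by stacking predicted constraints, and the required horizon is bounded in [6]. However, the number of facets can grow without bound as the sampling period decreases. Nearly redundant constraints are discarded in [7], at the price of invariance. Invariant approximations of the minimal RPI set are constructed in [8], and the best offsets for given normals are computed in [9]. Spectral conditions for the existence of invariant polyhedra of low complexity appear in [10, 11], but they do not address closeness to the maximal set. For varying dynamics, maximal RPI sets are studied in [12], and [13] shows that stability certificates can have unbounded complexity.

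This paper proves three results.

1. For time-invariant loops, $O(\kappa^2/\varepsilon)$ normals per constraint suffice for relative accuracy $\varepsilon$, with exact invariance. The normals are block averages of the predicted constraints and do not depend on the disturbance set.
2. For one constrained variable, this order cannot be improved. In particular, the worst-case complexity for poles in $[0,1)$ is $\Theta(n^2/\varepsilon)$ for all $n\ge2$ and small $\varepsilon$.
3. For LPV systems, no polynomial bound holds, even for mere feasibility with a large margin.

The main tool is a bound on the total variation of the powers of a matrix. Its proof works in a quotient of the Wiener algebra, as in [14, 15], and adapts Newman's contour argument for Müntz polynomials [16, 17]. The matching lower bound is inspired by the Aldous–Shepp theorem on the precision of Markov chain clocks [18]. The LPV bound applies Yannakakis' factorization idea [19] and a theorem from [20].

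Section 2 collects the tools, and Section 3 states the problem and introduces the averaged predictions. Section 4 contains the main results. Two examples and the conclusion follow. The proofs are given in Appendix A.

NOTATION: We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The constants $c_0,c_1,\dots$ are absolute. Vector inequalities are componentwise, $\mathbf 1$ is a vector of ones, and a prime on a vector or matrix denotes transposition. Sums of sets are Minkowski sums. For a sequence, $\Delta f_k=f_{k+1}-f_k$.

## 2 Preliminaries

### 2.1 On polynomials of a matrix

Let $\mathcal W$ be the algebra of complex power series $\phi=\sum_{k\ge0}\phi_kz^k$ with $\|\phi\|=\sum_k|\phi_k|<\infty$. For a monic polynomial $\chi$ with zeros in the open unit disc, define
$$\|\phi\|_\chi=\inf\{\|\psi\|:\ \phi-\psi\in\chi\mathcal W\}.$$
This is a submultiplicative seminorm. A function analytic near the closed disc belongs to $\chi\mathcal W$ if it vanishes at the zeros of $\chi$, with multiplicities.

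Let $\mathcal F_\chi$ be the space of sequences $(f_k)_{k\ge0}$ that obey the recurrence with characteristic polynomial $\chi$. It is the annihilator of $\chi\mathcal W$, so the Hahn–Banach theorem gives
$$\|\phi\|_\chi=\max\Big\{\Big|\sum_k\phi_kf_k\Big|:\ f\in\mathcal F_\chi,\ \|f\|_\infty\le1\Big\}.\tag{1}$$
In particular, if $\chi(\mathbb A)=0$, then every polynomial $\phi$, row $g$ and column $\xi$ satisfy
$$|g\,\phi(\mathbb A)\xi|\le\|\phi\|_\chi\,\sup_{k\ge0}|g\mathbb A^k\xi|.\tag{2}$$

### 2.2 Farkas' lemma and non-negative rank

**Lemma 1** (Farkas; see [21]). *An affine function is non-negative on a nonempty polyhedron $\{\xi:L\xi\le b\}$ if and only if it is a non-negative combination of the constant $1$ and the entries of $b-L\xi$. Thus $\{L\xi\le\mathbf 1\}\subseteq\{M\xi\le\mathbf 1\}$ if and only if $HL=M$ and $H\mathbf 1\le\mathbf 1$ for some non-negative matrix $H$.*

The non-negative rank of a matrix is the least number of non-negative rank-one matrices that sum to it.

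**Lemma 2** ([20]). *Fix $s\ge1$. Consider a non-negative matrix indexed by $a,b\in\{0,1\}^r$, with entry $s$ when $a'b=0$ and entry $s-1$ when $a'b=1$. Its non-negative rank is $2^{\Omega(r)}$, with a constant depending only on $s$.*

## 3 Problem presentation

Consider a time-invariant plant $(A,B,C)$ under the incremental law $\delta u=Ky+\bar Ku+\hat Ky_+$ of [1]. With $\xi=[x'\ u']'\in\Re^n$, the loop reads
$$\xi_+=\mathbb A\xi+d,\qquad d\in\mathcal D,\tag{3}$$
where
$$\mathbb A=\begin{bmatrix}A&B\\KC+\hat KCA&I+\bar K+\hat KCB\end{bmatrix}.$$
The term $d$ collects the process and measurement disturbances and, as in [1], is free in $\mathcal D$ at each step. We assume only that $\mathbb A$ is Schur and that $\mathcal D$ is compact, convex and contains the origin. Hence the results cover linear controllers of any order.

Each rate constraint becomes one linear inequality in $\xi$ after maximization over the disturbances. We assume that the origin satisfies all state, amplitude and rate inequalities strictly, and write them together as
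$$\mathcal C=\{\xi:\ g_i\xi\le1,\ i=1,\dots,m\}.$$

**Definition 1.** A set $\Omega$ is *RPI* if $\mathbb A\Omega+\mathcal D\subseteq\Omega$. A bounded polyhedron $\Lambda$ with the origin in its interior is *contractive* if $\mathbb A\Lambda+\mathcal D\subseteq\lambda\Lambda$ for some $\lambda\in[0,1)$.

Let $\mathcal O$ be the maximal RPI subset of $\mathcal C$, and let $\mathcal R=\sum_{k\ge0}\mathbb A^k\mathcal D$ be the minimal nonempty compact RPI set.

**Problem 1.** Find the number $l_r$ of rows of $\mathbb L$ needed for two contractive polyhedra
$$\Lambda=\{\xi:\mathbb L\xi\le\mathbf 1\},\qquad\Lambda^0=\{\xi:\mathbb L\xi\le\boldsymbol\rho\}\tag{4}$$
to be nearly optimal. That is, $\Lambda\subseteq\mathcal C$ should nearly contain $\mathcal O$, and $\Lambda^0$ should bound each $g_i\xi$ nearly as well as $\mathcal R$ does.

Let $\chi$ be the characteristic polynomial of $\mathbb A$, with zeros $\lambda_1,\dots,\lambda_n$. Our answer involves the *damping index*
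$$\kappa=\sum_{i=1}^n\frac{|1-\lambda_i|}{1-|\lambda_i|}\ \ge n.$$

**Remark 1.** A pole in $[0,1)$ contributes exactly $1$, however slow it is. For $\lambda=e^{hs}$ with $h>0$ and $\operatorname{Re}s=-\zeta|s|<0$,
$$|1-\lambda|\le|s|\int_0^he^{-\zeta|s|t}\,dt=\frac{1-|\lambda|}{\zeta}.$$
Such a pole contributes at most $1/\zeta$, for every sampling period $h$.

### 3.1 Averaged predictions

Put $\omega(t)=\|z^t(1-z)\|_\chi$, which is non-increasing in $t$. By (2), it bounds the relative increment at time $t$ of every free response.

**Lemma 3.** *The numbers $a_i=2^i\omega(2^i)$ satisfy*
$$\sum_{i\ge0}\big(a_i+\sqrt{a_i}\big)\le c_0\kappa .\tag{5}$$

**Proof:** See Appendix A. $\Box$

In particular, $\sum_t\|\mathbb A^{t+1}-\mathbb A^t\|\lesssim\kappa\,\sup_t\|\mathbb A^t\|$ in every matrix norm.

Given integers $0=t_0<t_1=1<\dots<t_N$, split the time axis into the blocks $J_j=[t_j,t_{j+1})$, of length $h_j$, and the last block $J_N=[t_N,\infty)$. Define $\phi_N=0$ and, for $j<N$,
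$$\phi_j=\frac1{h_j}\sum_{k\in J_j}z^k,\qquad r_j=(\phi_j-z^{t_j})-(\phi_{j+1}-z^{t_{j+1}}).$$
Since $h_j(z-1)\phi_j=z^{t_{j+1}}-z^{t_j}$, we have
$$z\phi_j=\Big(1-\frac1{h_j}\Big)\phi_j+\frac1{h_j}\big(\phi_{j+1}+r_j\big).\tag{6}$$
So one step of the dynamics maps each average to a convex combination of itself and the next one, up to a residual.

**Lemma 4.** *For every $\eta\in(0,1]$ there is a partition with $N\lesssim\kappa^2/\eta$, depending only on $\chi$ and $\eta$, such that*
$$\|z^k-\phi_j\|_\chi\le\eta\quad(k\in J_j,\ 0\le j\le N),\qquad\sum_{j<N}\|r_j\|_\chi\le\eta.\tag{7}$$

**Proof:** See Appendix A. $\Box$

## 4 Main results

### 4.1 RPI polyhedra of bounded complexity

**Theorem 1.** *Let $\mathbb A$ be Schur, let $g_1,\dots,g_m$ be rows, and let $\varepsilon\in(0,1]$. Take the partition of Lemma 4 with $\eta=\varepsilon/4$. Let $\mathbb L$ consist of the $2mN\lesssim m\kappa^2/\varepsilon$ rows*
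$$\pm g_i\,\phi_j(\mathbb A),\qquad 1\le i\le m,\quad 0\le j<N.$$
*Then, for every disturbance set $\mathcal D$ as in Section 3 and every nonempty compact RPI set $\Omega$, there is a vector $b\ge0$ such that $P=\{\xi:\mathbb L\xi\le b\}$ is RPI, contains $\Omega$, and satisfies*
$$\max_{\xi\in P}g\xi\le\max_{\xi\in\Omega}g\xi+\varepsilon\max_{\xi\in\Omega}|g\xi|\qquad\text{for }g=\pm g_1,\dots,\pm g_m.\tag{8}$$
*The vector $b$ is non-decreasing with respect to inclusion of $\Omega$.*

**Proof:** See Appendix A. $\Box$

### 4.2 Constraints fulfilment

If a contractive $\Lambda\subseteq\mathcal C$ exists, then $\mathcal R\subseteq\lambda\Lambda$ for some $\lambda<1$. The margin assumed below is therefore necessary for Problem 1 to have any solution.

**Proposition 1.** *Let $\mathcal C$ be bounded, and let $\nu\ge1$ satisfy $|g_i\xi|\le\nu$ on $\mathcal C$ for all $i$ (for symmetric constraints, $\nu=1$). Suppose that $g_i\xi\le1-\gamma$ on $\mathcal R$ for all $i$, where $\gamma\in(0,1]$. For every $\theta\in(0,1)$ there are contractive polyhedra (4), with $0<\boldsymbol\rho\le\mathbf 1$ and*
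$$l_r\lesssim\frac{m\,\nu\,\kappa^2}{\gamma\,\theta},$$
*such that*
$$(1-\theta)\mathcal O\subseteq\Lambda\subseteq\mathcal C,\qquad\max_{\Lambda^0}g_i\xi\le\max_{\mathcal R}g_i\xi+\gamma\theta\quad\text{for all }i.$$
*All trajectories from $\Lambda$ enter $\Lambda^0$ within a common finite time.*

**Proof:** See Appendix A. $\Box$

For polyhedral disturbance bounds, Lemma 1 converts these inclusions into the algebraic conditions of [1] for a time-invariant plant. At this complexity, those conditions lose almost nothing for any controller with the given $\kappa$, $\nu$ and $\gamma$. The search over the gains remains non-convex.

### 4.3 Optimality of the bound

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ with the following property. Take $\mathcal D=\{0\}$ and $\mathcal C=\{\xi:|g\xi|\le1\}$. In each case below there is an observable pair $(g,\mathbb A)$, with $\mathbb A$ Schur, for which every invariant polyhedron $P$ with $\mathcal O\subseteq P\subseteq(1+\varepsilon)\mathcal C$ has $\gtrsim\kappa^2/\varepsilon$ facets:*

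*i) any $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, with all eigenvalues in $(0,1)$, so that $\kappa=n$;*

*ii) $n=4$, any $q\ge1$ and $0<\varepsilon\le\varepsilon_0/q^2$, with $\kappa\asymp q$.*

**Proof:** See Appendix A. $\Box$

The lower bound allows arbitrary normals. Taking $\Omega=\mathcal O$ shows that Theorem 1 is sharp for $m=1$, whether $\kappa$ is large because of the order or because of light damping.

### 4.4 Parameter-varying systems

**Theorem 3.** *For each $r\ge2$ there are a two-vertex system $x_+=A(\alpha)x+B_pp$ of order $n=(2r+1)(r+1)^2$, with $p\in[-r^{-2},1]$, and a box $\mathcal X$ with $[-1,1]^n\subseteq\mathcal X\subseteq[-r^2,r^2]^n$, such that:*

*i) every product of $2r+1$ matrices $A(\alpha)$ vanishes, and every trajectory lies in $\mathcal X$ from time $2r+1$ on;*

*ii) for each fixed $\varrho\ge1$, every nonempty RPI polyhedron on which $x\in\varrho\mathcal X$ needs $2^{\Omega(r)}$ inequalities. This remains true if the state is augmented by any number of auxiliary variables with arbitrary update laws.*

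**Proof:** See Appendix A. $\Box$

Here invariance is required for all parameter values. Every frozen system has $\kappa=n$ and a polyhedron of polynomial size, by Proposition 1. Yet if the varying system is an unactuated part of a plant, no controller yields such a polyhedron, whatever its order or scheduling.

**Remark 2.** Theorem 1 does cover parameter variations that can be treated as disturbances. Let $\mathbb A(\alpha)=\mathbb A+E(\alpha)F$ with $E$ polytopic, and add to $\mathcal D$ the convex hull of $\{E(\alpha)e:\|e\|_\infty\le1\}$. Suppose that $\|F\xi\|_\infty\le1/(1+\varepsilon)$ on a nonempty compact RPI set for this enlarged disturbance. Appending the rows of $F$ to the $g_i$ gives a polyhedron on which $\|F\xi\|_\infty\le1$. It is therefore RPI for the LPV loop.

## 5 Examples

### 5.1 Example 1 - Fast sampling

Let $\mathbb A=\operatorname{diag}(\lambda,\lambda^2)$ with $0<\lambda<1$, let $\mathcal D=\{0\}$, and impose $|\xi_1+\xi_2|\le1$. If $\lambda^j\ge1/2$, the response $2\lambda^{k-j}-\lambda^{2(k-j)}$ stays in $[0,1]$ and equals $1$ only at $k=j$. Each such $j$ gives a facet of $\mathcal O$, so the exact complexity diverges as $\lambda\to1$.

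Here $\kappa=2$. By Theorem 1 and a rescaling, there is an invariant polygon between $(1+\varepsilon)^{-1}\mathcal O$ and $\mathcal O$ with $O(1/\varepsilon)$ sides, uniformly in $\lambda$.

### 5.2 Example 2 - Coupled tanks

Freeze the tank design of [1] at its first vertex. The reported data give closed-loop poles close to $0.76$, $0.97$ and $0.99$. The slowest time constant is almost $90$ samples, whereas $\kappa=3$, as for a deadbeat loop of the same order.

## 6 Conclusion

For a stable time-invariant loop, the set complexity needed for accuracy $\varepsilon$ is $O(\kappa^2/\varepsilon)$ per constraint, and this order is attained for one constrained variable. Under a margin assumption, common normals serve both the outer RPI set and the inner UB-set. Arbitrary parameter variation can force superpolynomial complexity. We have not optimized the absolute constants, and we leave open the optimal dependence on the number of constraints.

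## Appendix A

**Proof of Lemma 3:** Put
$$\sigma_k=1-|\lambda_k|,\qquad\mu_k=|1-\lambda_k|,\qquad s_k=\mu_k^2/\sigma_k,$$
so that $\sigma_k\le\mu_k\le s_k$. Let $T=\sum_k1/\sigma_k$, $S=\sum_ks_k$ and $\bar\mu=\max_k\mu_k$. Define
$$\beta_k(z)=\frac{z-\lambda_k}{1-\bar\lambda_kz},\qquad B_k=\beta_1\cdots\beta_k,\qquad B=B_n.$$
We use $(1+x)/(1-x)\le e^{4x}$ for $0\le x\le1/2$. The proof has four parts. The first three hold for any $\chi$, and the fourth applies them to factors of $\chi$.

**1st - Decay of the powers.** We show that
$$\|z^t\|_\chi\le c_1T/t\qquad(t\ge1).\tag{9}$$
Order the zeros so that $\sigma_1\ge\dots\ge\sigma_n$. The Takenaka–Malmquist functions
$$e_k=\frac{\sqrt{1-|\lambda_k|^2}}{1-\bar\lambda_kz}\,B_{k-1}=\sum_te_{k,t}z^t$$
form an orthonormal basis of $H^2\ominus BH^2$, where $H^2$ is the Hardy space of the disc. Hence $z^t-\sum_k\bar e_{k,t}e_k\in\chi\mathcal W$, and
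$$\|z^t\|_\chi\le\sum_k|e_{k,t}|\,\|e_k\|.$$

Let $0<\sigma\le\sigma_k$ and $r=1-\sigma/2$. On $|z|=1/r$, for $i\le k$,
$$|\beta_i|\le\frac{1-r|\lambda_i|}{r-|\lambda_i|}\le\frac{\sigma_i+\sigma/2}{\sigma_i-\sigma/2}\le e^{2\sigma/\sigma_i}.$$
Parseval's identity on this circle gives
$$\sum_t|e_{k,t}|^2r^{-2t}\le e^{4\sigma T}\frac{1-|\lambda_k|^2}{1-|\lambda_k|^2/r^2}\le4e^{4\sigma T}.$$
By Cauchy–Schwarz, $\sum_{t\ge s}|e_{k,t}|\le3\sigma^{-1/2}e^{2\sigma T-\sigma s/2}$.

The choice $\sigma=1/T$, $s=0$ gives $\|e_k\|\lesssim\sqrt T$. The choice $\sigma=\sigma_k$, $s=\lceil6T\rceil$ then gives
$$\sum_{t\ge s}\|z^t\|_\chi\lesssim\sum_k\frac1{\sigma_k}\sqrt{\sigma_kT}\,e^{-\sigma_kT}\le T.$$
The terms with $t<s$ are at most $1$, so $\sum_t\|z^t\|_\chi\lesssim T$. As the terms are non-increasing, (9) follows.

**2nd - Higher differences.** Write $w=1-z$. We show that, if $4\bar\mu\le R\le1/2$, then
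$$\|w^p\|_\chi\lesssim e^{25S/R}(2R)^p\qquad(p\ge0).\tag{10}$$

On $|w|=R$, both $|z-\lambda_k|$ and $|1-\bar\lambda_kz|$ are at least $R/2$. Their squares differ by $(1-|\lambda_k|^2)\big|1-|z|^2\big|\le6s_kR$. Thus $|B|^{\pm1}\le M:=e^{12S/R}$ on this circle.

Let $G=B\,w^2/(w+R/2)^2\in\chi\mathcal W$. It has no zeros or poles in $|w|\ge R$, infinity included. Therefore $1/G=\sum_{j\ge0}\gamma_jw^{-j}$ there, with $|\gamma_j|\le3MR^j$. Put
$$\Pi=\sum_{j=0}^p\gamma_jw^{p-j},\qquad\psi=w^p-G\Pi.$$
Then $\|w^p\|_\chi\le\|\psi\|$, the rational function $\psi$ vanishes at infinity, and $|\Pi|\le3M(2R)^p$ for $|w|\le R$.

Let $Q=2S+2R$, and let $\Gamma$ be the positively oriented boundary of
$$\{z:\ |w|<R,\ \ |w|^2<Q(|z|^2-1)\}.$$
This region contains every pole $1/\bar\lambda_k$ and the disc $|w+R/2|\le R/4$. Its closure excludes $0$, and $\Gamma$ has length at most $4\pi R$.

We claim that $|B|\le M$ on $\Gamma$. Only the arc $|w|^2=Q(|z|^2-1)$ remains to be checked. Set $\zeta=(1+z)/(1-z)$ and $\zeta_k=(1+\lambda_k)/(1-\lambda_k)$. On this arc $\operatorname{Re}\zeta=-1/Q$, while $\operatorname{Re}\zeta_k\ge1/s_k$. Hence
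$$|\beta_k|=\frac{|\zeta-\zeta_k|}{|\zeta+\bar\zeta_k|}\le\frac{1+s_k/Q}{1-s_k/Q}\le e^{4s_k/Q},$$
which proves the claim. It follows that $|G|\le16M|w|^2/R^2$ on $\Gamma$.

By the residue theorem, the Taylor coefficients of $\psi$ are
$$\psi_t=\frac1{2\pi i}\oint_\Gamma G\,\Pi\,z^{-t-1}dz.$$
On $\Gamma\setminus\{1\}$ we have $\sum_{t\ge0}|z|^{-t-1}=1/(|z|-1)\le3Q/|w|^2$. Therefore $\|\psi\|\lesssim M^2(Q/R)(2R)^p$. Since $Q/R\le2e^{S/R}$, this proves (10).

**3rd - First differences at positive times.** We show that
$$\|z^t(1-z)\|_\chi\lesssim\bar\mu+\sqrt{S/t}\qquad(t\ge1).\tag{11}$$

We need an inequality of Landau–Kolmogorov type. For a bounded sequence $y$ on $\mathbb Z$, an integer $p\ge2$ and $0<\rho\le1$,
$$\|\Delta y\|_\infty\lesssim\rho\big(\|y\|_\infty+(4/\rho)^p\|\Delta^py\|_\infty\big).\tag{12}$$
To prove it, let $\Theta(\vartheta)$ equal $1$ for $|\vartheta|\le\rho$, vanish for $2\rho\le|\vartheta|\le\pi$, and be linear in between. Then $e^{i\vartheta}-1=m_1+m_2(e^{i\vartheta}-1)^p$, where
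$$m_1=(e^{i\vartheta}-1)\Theta,\qquad m_2=(e^{i\vartheta}-1)^{1-p}(1-\Theta).$$
By Cauchy–Schwarz, the Fourier coefficients of a function $m$ have absolute sum $\lesssim\rho^{-1/2}\|m\|_{L^2}+\rho^{1/2}\|dm/d\vartheta\|_{L^2}$. Since $|\vartheta|/2\le|e^{i\vartheta}-1|\le|\vartheta|$, this is $\lesssim\rho$ for $m_1$ and $\lesssim p(2/\rho)^{p-1}$ for $m_2$. This gives (12).

Suppose first that $St\le1$. If $S\le1/8$, then (10) with $R=4S$ and $p=1$ gives $\|1-z\|_\chi\lesssim S$. If $S>1/8$, the same bound is trivial. As $S\le\sqrt{S/t}$, (11) holds.

Now let $St>1$ and $R=8(\bar\mu+\sqrt{S/t})$. The left side of (11) is at most $2$, so we may assume that $R$ is smaller than any fixed absolute constant. Put $p=2+\lfloor S/R\rfloor$ and $h=\lceil1/R\rceil$. Then $ph\le4/R+2S/R^2\le t$.

Let $v$ be the unit step on $\mathbb Z$, convolved $p$ times with the uniform distribution on $\{0,\dots,h-1\}$. Then $v_k=0$ for $k<0$, $v_k=1$ for $k\ge t$, and $\|\Delta^jv\|_\infty\le(2R)^j$ for $0\le j\le p$.

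Take $f\in\mathcal F_\chi$ with $\|f\|_\infty\le1$, extended by zero to negative times, and put $y=vf$. By (1) and (10), $|\Delta^jf_k|\lesssim e^{25p}(2R)^j$ for $k\ge0$. In the Leibniz formula
$$\Delta^py_k=\sum_{j=0}^p\binom pj\,\Delta^jv_k\;\Delta^{p-j}f_{k+j},$$
the terms with $k+j<0$ vanish. Thus $\|\Delta^py\|_\infty\le(c_2R)^p$. Applying (12) with $\rho=4c_2R$ gives $|\Delta f_t|=|\Delta y_t|\lesssim R$. By (1), this is (11).

**4th - Combination of the time scales.** Reorder the zeros so that $\mu_1\ge\dots\ge\mu_n$. Starting from $0$, place consecutive half-open intervals of lengths $1/\sigma_k$ on the real line. Let $\mu(\tau)$ equal $\mu_k$ on the $k$th interval and $0$ after the last one. This function is non-increasing, and its integral is $\kappa$.

For $j\ge0$, put $\tau_j=2^j/(4c_1)$ and $\nu_j=\tau_j\mu(\tau_j)$. Monotonicity gives $\sum_j\nu_j\le2\kappa$. For each $k$, the terms $\sqrt{\nu_j}<1$ with $\tau_j$ in the $k$th interval form a geometric progression with sum $\lesssim1$. Writing $\Psi(a)=a+\sqrt a$ and using $n\le\kappa$, we obtain
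$$\sum_j\Psi(\nu_j)\lesssim\kappa.\tag{13}$$

Fix $t=2^i$. Factor $\chi=\chi_1\chi_2$, where $\chi_1$ collects the zeros whose intervals lie in $[0,\tau_i)$. By (9), $\|z^t\|_{\chi_1}\le1/4$. For $\chi_2$ we have $\bar\mu\le\mu(\tau_i)$ and
$$S\le\tau_i\mu(\tau_i)^2+\int_{\tau_i}^\infty\mu^2\le2\sum_{j\ge i}\nu_j^2/\tau_j.$$
Hence (11) gives
$$t\,\|z^t(1-z)\|_{\chi_2}\lesssim\sum_{j\ge i}2^{(i-j)/2}\nu_j.$$
For a factor of degree zero, the corresponding bound is trivial.

If $z^t-\psi_1\in\chi_1\mathcal W$ and $z^t(1-z)-\psi_2\in\chi_2\mathcal W$, their product lies in $\chi\mathcal W$. That is,
$$z^{2t}(1-z)\equiv\psi_1\,z^t(1-z)+\psi_2\,(z^t-\psi_1)\pmod{\chi\mathcal W}.$$
Taking infima over $\psi_1$ and $\psi_2$ gives $\omega(2t)\le\frac14\omega(t)+\frac54\|z^t(1-z)\|_{\chi_2}$. Therefore
$$a_{i+1}\le\tfrac12a_i+c_3\sum_{j\ge i}2^{(i-j)/2}\nu_j.$$
The function $\Psi$ is subadditive, and $\Psi(xa)\le\sqrt x\,\Psi(a)$ for $0\le x\le1$. Apply $\Psi$, sum over $i\le I$, and absorb the terms $2^{-1/2}\Psi(a_i)$ on the left. Letting $I\to\infty$, and using $a_0\le2$ and (13), gives (5). $\Box$

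**Proof of Lemma 4:** Let $\delta=\eta/(4c_0\kappa)$. Take $\{0\}$ and $\{1\}$ as the first two blocks. For $i\ge0$, call the interval $I_i=[2^{i+1},2^{i+2})$ *heavy* if $\Psi(a_i)>\delta$, and *light* otherwise.

Merge each maximal run of light intervals into one block. Split each heavy $I_i$ into $N_i$ equal blocks, where $N_i$ is the smaller of $2^{i+1}$ and the least power of two that is at least $\Psi(a_i)/\delta$. By (5), there are at most $c_0\kappa/\delta$ heavy intervals. So the last block is infinite, and $N\lesssim\kappa/\delta\lesssim\kappa^2/\eta$.

For a block $J$, let $o(J)$ be the sum of $\omega(k)$ over all $k$ with $k,k+1\in J$. Then $\|z^k-\phi_j\|_\chi\le o(J_j)$ for $k\in J_j$. For the last block this uses $\|z^k\|_\chi\to0$. There are three cases:

- A singleton has $o=0$.
- A block of length $h>1$ in a heavy $I_i$ has $o\le h\,\omega(2^i)=2a_i/N_i\le2\delta\sqrt{a_i}$.
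- A light run has $o\le\sum2a_i\le2\delta\sum\sqrt{a_i}$, summed over the run.

Together with (5), these bounds give the first part of (7).

Since $\|r_j\|_\chi\le o(J_j)+o(J_{j+1})$, the residuals at the endpoints of heavy intervals and light runs total at most $4\delta\sum_i\sqrt{a_i}$.

Every other nonzero residual joins two blocks of the same length $h>1$ in a heavy $I_i$. In that case $r_j=(\phi_j-z^{t_j})(1-z^h)$, which is $z^{t_j}(1-z)^2$ times a polynomial of norm at most $h^2$. As $t_j\ge2^{i+1}$, submultiplicativity gives
$$\|r_j\|_\chi\le h^2\omega(2^i)^2=4a_i^2/N_i^2.$$
Within $I_i$, these residuals total at most $4a_i^2/N_i\le4\delta a_i$. Altogether, $\sum_j\|r_j\|_\chi\le4\delta\sum_i\Psi(a_i)\le\eta$. $\Box$

**Proof of Theorem 1:** Let $V(\ell)=\max_{\Omega}\ell\xi$. Since $\Omega$ is closed and $\mathbb A\Omega\subseteq\Omega$, it contains the origin, so $V\ge0$. Invariance gives
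$$g\mathbb A^kd\le V(g\mathbb A^k)-V(g\mathbb A^{k+1})\qquad(d\in\mathcal D).\tag{14}$$
In particular, $V(g\mathbb A^k)$ is non-increasing in $k$.

For $g=\pm g_i$, put $v=\max_\Omega|g\xi|$ and $\ell_j=g\phi_j(\mathbb A)$. Assign to $\ell_j$ the offset
$$b_j=V(g\mathbb A^{t_j})+2v\sum_{s=j}^{N-1}\|r_s\|_\chi\qquad(0\le j\le N).$$
The inequality for $j=N$ is automatic, since $\ell_N=0$. The offsets are monotone in $\Omega$. We have $\Omega\subseteq P$ because $V(\ell_j)\le V(g\mathbb A^{t_j})$. Moreover, $\ell_0=g$ and $b_0\le V(g)+2\eta v$, which proves (8).

Let $\xi\in P$ and $y=\sup_k|g\mathbb A^k\xi|<\infty$. The rows generated by $g$ and $-g$ give $|\ell_j\xi|\le(1+2\eta)v$. By (2) and (7), $y\le(1+2\eta)v+\eta y$. As $\eta\le1/4$, we get $y\le2v$, and hence
$$g\,r_j(\mathbb A)\xi\le2v\|r_j\|_\chi.$$
Summing (14) over $J_j$ gives $h_j\ell_jd\le V(g\mathbb A^{t_j})-V(g\mathbb A^{t_{j+1}})$. With (6), we conclude that
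$$\ell_j(\mathbb A\xi+d)\le\Big(1-\frac1{h_j}\Big)b_j+\frac1{h_j}\Big(b_{j+1}+2v\|r_j\|_\chi+V(g\mathbb A^{t_j})-V(g\mathbb A^{t_{j+1}})\Big)=b_j.$$
Thus $P$ is RPI. $\Box$

**Proof of Proposition 1:** Choose a Lyapunov ellipsoid $\mathcal E$ on which every $|g_i\xi|\le\gamma\theta/3$, and a ball $\mathcal B$ around the origin with $\mathbb A\mathcal E+\mathcal B\subseteq\mathcal E$. Since $\mathcal R\subseteq\mathcal O$, the sets
$$\Omega^0=\mathcal R+\mathcal E,\qquad\Omega=(1-\theta)\mathcal O+\theta\mathcal R+\mathcal E$$
satisfy $\Omega^0\subseteq\Omega$. Both are compact and RPI for $\mathcal D+\mathcal B$. On $\Omega$ we have $g_i\xi\le1-2\gamma\theta/3$ and $|g_i\xi|\le2\nu$.

Apply Theorem 1 to both sets with $\varepsilon=\gamma\theta/(3\nu)$, and call the resulting polyhedra $\Lambda^0$ and $\Lambda$. The stated inclusions and bounds follow from (8).

Delete the zero rows of $\mathbb L$. The remaining offsets are positive and ordered, so rescaling the rows gives (4). Both polyhedra are bounded and RPI for $\mathcal D+\mathcal B$, hence contractive for $\mathcal D$. Finally, $\mathbb A^k\Lambda\subseteq\mathcal E$ for all large $k$, and then $\xi_k\in\mathcal R+\mathcal E\subseteq\Lambda^0$. $\Box$

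**Proof of Theorem 2:** In case i), set $q=n$. In both cases fix an integer $t\ge2q^2/\varepsilon$ and put $\lambda=2^{-1/t}$.

The state space is the space of real sequences in $\mathcal F_\chi$, with $\chi$ chosen below. Let $\mathbb A$ be the left shift and let $gf=f_0$. This pair is observable, and $\mathcal O$ is the unit ball of $\|\cdot\|_\infty$.

**1st - A response with one narrow peak.** We find $f\in\mathcal O$ with $f_t=1$ such that
$$\{k:|f_k|\ge1-20\varepsilon\}\ \text{ has diameter at most }\ W:=c_4\,t\sqrt\varepsilon/q.\tag{15}$$

In case i), let the zeros of $\chi$ be $\lambda,\lambda^2,\dots,\lambda^n$. Let $s$ be the largest odd integer below $n$. Write $2\lambda^k-1=\sin\vartheta$ with $|\vartheta|\le\pi/2$, and put
$$f_k=\cos^2\vartheta\;D(\vartheta),\qquad D(\vartheta)=\frac{\sin s\vartheta}{s\sin\vartheta}=\frac1s\sum_{|j|\le(s-1)/2}\cos2j\vartheta.$$
This is a polynomial in $\lambda^k$ of degree $s+1\le n$ without constant term, so $f\in\mathcal O$.

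For $|\vartheta|\ge\pi/s$ we have $|D|\le1/2$. For $|\vartheta|\le\pi/s$ we have $D\ge0$ and $1-D\gtrsim(s^2-1)\vartheta^2$. Together with the factor $\cos^2\vartheta$, this shows that $|f_k|\ge1-20\varepsilon$ forces $|2\lambda^k-1|\lesssim\sqrt\varepsilon/n$. This gives (15).

In case ii), let the zeros be $\lambda e^{\pm iq/t}$ and $\lambda^2e^{\pm iq/t}$, so that $\kappa\asymp q$. Put
$$f_k=4\lambda^k(1-\lambda^k)\cos\big(q(k-t)/t\big).$$
If $|f_k|\ge1-20\varepsilon$, the envelope forces $|k-t|\lesssim t\sqrt\varepsilon$. For small $\varepsilon_0$, the argument of the cosine then lies in $[-1,1]$. The cosine in turn forces $q|k-t|/t\lesssim\sqrt\varepsilon$, which gives (15).

**2nd - A Markov chain on the facets.** Write $P=\{\ell_j\xi\le1,\ j=1,\dots,l\}$. Since $\mathcal O\subseteq P$, we have $\ell_j\xi\le\|\xi\|_\infty$. By Lemma 1, there are a substochastic matrix $H$ and a subprobability vector $\pi$ with
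$$\ell_j\mathbb A=\sum_kH_{jk}\ell_k,\qquad\frac g{1+\varepsilon}=\sum_j\pi_j\ell_j.$$
Send the missing mass to an absorbing state whose row is zero. Let $X_k$ be the resulting Markov chain, with initial law $\pi$.

For $0\le k\le t$, the variables $Z_k=1-\ell_{X_k}\mathbb A^{t-k}f$ form a non-negative martingale with mean at most $\varepsilon$. By Doob's inequality, with probability at least $0.9$ all of them are at most $10\varepsilon$.

Let $\tau$ be the hitting time of $\mathcal T=\{j:\ell_jf\ge1-10\varepsilon\}$. On the event just described, $\tau\le t$ and
$$\|f+\mathbb A^{t-\tau}f\|_\infty\ge\ell_{X_\tau}(f+\mathbb A^{t-\tau}f)\ge2-20\varepsilon.$$
So two indices at distance $t-\tau$ belong to the set in (15). Therefore
$$\Pr(t-W\le\tau\le t)\ge0.9.\tag{16}$$

**3rd - A concentrated hitting time needs many states.** When $\tau<\infty$, erase the loops of the path [22]. That is, let $v_0=X_0$, and let $v_{i+1}$ be the state that follows the last visit to $v_i$ before time $\tau$. This gives distinct states $v_0,\dots,v_p$, with $v_p\in\mathcal T$ and $p\le l$. Fix one such sequence for which (16) holds conditionally.

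A path with this erasure consists of the steps $v_i\to v_{i+1}$ and, at each $v_i$ with $i<p$, any number of return excursions that avoid $\mathcal T\cup\{v_0,\dots,v_{i-1}\}$. Let $F_i(z)$ be the generating function of one such excursion, weighted by its probability. Then $F_i(1)<1$, and the conditional characteristic function of $\tau$ is
$$\Phi(\vartheta)=e^{ip\vartheta}\prod_{j<p}\frac1{\zeta_j(\vartheta)},\qquad\zeta_j(\vartheta)=\frac{1-F_j(e^{i\vartheta})}{1-F_j(1)}.$$
Since $\operatorname{Re}\zeta_j\ge1$, the angles $\alpha_j=-\arg\zeta_j\in(-\pi/2,\pi/2)$ are continuous in $\vartheta$, and
$$|\Phi|\le\prod_j\cos\alpha_j\le\exp\Big(-\frac12\sum_j\alpha_j^2\Big).$$

For $0\le\vartheta\le1/(4W)$, (16) gives $|\Phi(\vartheta)e^{-it\vartheta}-1|\le1/4+1/5<1/2$. Hence $\sum_j\alpha_j^2\le2$. By continuity of the argument, also $|\sum_j\alpha_j-(t-p)\vartheta|\le1$.

If $p\ge t/2$, then $l\ge q^2/\varepsilon$. Otherwise, Cauchy–Schwarz at $\vartheta=1/(4W)$ gives
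$$\sqrt{2p}\ \ge\ \sum_j\alpha_j\ \ge\ \frac t{8W}-1=\frac q{8c_4\sqrt\varepsilon}-1.$$
For small $\varepsilon_0$, this yields $l\gtrsim q^2/\varepsilon\asymp\kappa^2/\varepsilon$. $\Box$

**Proof of Theorem 3:** Let $e_0,\dots,e_r$ be the standard basis of $\Re^{r+1}$, and identify $a\in\{0,1\}^r$ with $\sum_{i\ge1}a_ie_i$. For $\sigma\in\{0,1\}$ and $1\le i\le r$, put
$$G_{i,\sigma}=I+\sigma e_ie_0',\qquad G_{r+i,\sigma}=I-\sigma e_0e_i'.$$
The state consists of square matrices $Y^0,\dots,Y^{2r}$ of size $r+1$. For $(\alpha_0,\alpha_1)$ in the unit simplex, they evolve by
$$Y^0_+=p\,e_0e_0',\qquad Y^i_+=\sum_{\sigma=0}^1\alpha_\sigma\,G_{i,\sigma}Y^{i-1}G_{i,\sigma}'\quad(1\le i\le2r).$$
The box $\mathcal X$ bounds every entry by $r^2$ in absolute value, and also requires $Y^{2r}_{00}\ge-1$.

The chain structure makes all products of length $2r+1$ vanish. From that time on, each $Y^i$ is a past value of $p$ times a convex combination of matrices $vv'$ with $\|v\|_\infty\le r$. This proves i).

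Let $P$ be a polyhedron as in ii), given by $l$ inequalities. Start at any point of $P$, apply $p=1$, and then apply the vertices $b_1,\dots,b_r$. This produces a point $\xi_b\in P$ at which $Y^r=(e_0+b)(e_0+b)'$.

From any point of $P$, the vertices $a_1,\dots,a_r$ lead in $r$ steps to a state whose entry $Y^{2r}_{00}$ is the initial value of $(e_0-a)'Y^r(e_0-a)$. Hence the affine function
$$\varphi_a(\xi)=\varrho+(e_0-a)'Y^r(e_0-a)$$
is non-negative on $P$.

By Lemma 1, the matrix $\varphi_a(\xi_b)=\varrho+(1-a'b)^2$ has non-negative rank at most $l+1$. Lemma 2 with $s=\varrho+1$ gives $l\ge2^{\Omega(r)}$. $\Box$
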